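\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb,framed,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mpc}{\textsf{MPC}\xspace}
\newcommand{\lcl}{\textsf{LCL}\xspace}
\newcommand{\lcls}{\textsf{LCL}s\xspace}
\newcommand{\local}{\textsf{LOCAL}\xspace}
\newcommand{\pram}{\textsf{CRCW PRAM}\xspace}
\newcommand{\sinn}{\Sigma_{\mathrm{in}}}
\newcommand{\sout}{\Sigma_{\mathrm{out}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fA}{\mathcal A}
\newcommand{\fB}{\mathcal B}
\newcommand{\fG}{\mathcal G}
\newcommand{\code}[1]{\langle #1\rangle}
\DeclareMathOperator{\runs}{runs}
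\DeclareMathOperator{\DT}{DT}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\E}{E}

\begin{document}

\begin{center}
{\LARGE\bf Lifting \local Lower Bounds to the \pram\\[2mm]
and to Small-Memory \mpc, Unconditionally}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Every locally checkable labeling (\lcl) problem on forests can be solved in the low-space \mpc model exponentially faster than in the \local model (Balliu et al., 2022). The evidence that this speedup is optimal assumes both component-stability and the $1$ vs.\ $2$ cycle conjecture. We remove both assumptions for machines with small memory. Our model has polynomially many machines with $s$ bits each, arbitrary local computation, and concurrent reads and writes; it contains the \pram. Consider a problem whose solutions restrict to connected components, on a graph class closed under induced subgraphs and disjoint unions. We show that an algorithm with $d\le\eps\log n/\log(s\log n)$ rounds yields, for every graph of the class with at most $n^\eps$ nodes, a randomized \local algorithm with $2^{O(d)}$ rounds. This algorithm may depend on the isomorphism type of the graph.

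For $s\le n^{O(1/\log\log n)}$, this determines the non-uniform parallel time of every \lcl on forests with sublogarithmic randomized locality: it is $O(1)$, $\Theta(\log\log^*n)$ or $\Theta(\log\log\log n)$, the logarithm of the locality. The last bound is tight for the whole Lov\'asz Local Lemma regime, also on general bounded-degree graphs once $s\ge\log^5 n$. Every \lcl on forests with polynomial locality needs time $\Omega(\log n/\log(s\log n))$. For logarithmic locality we prove an $\Omega(\log\log n)$ bound for input-free problems closed under restriction, and we give an \lcl whose exponential speedup requires $s=n^{\Omega(1/\log\log n)}$. We obtain no superconstant bound for $s=n^{\delta}$.
\end{abstract}

\section{Introduction}

In $T$ rounds of the \local model a node sees its radius-$T$ neighborhood. A parallel computer can often collect this neighborhood in $O(\log T)$ steps by pointer doubling. Balliu, Brandt, Fischer, Latypov, Maus, Olivetti and Uitto~\cite{source} turned this idea into a general theorem: in the low-space Massively Parallel Computation (\mpc) model, every locally checkable labeling (\lcl) problem on forests can be solved in time logarithmic in its \local complexity. Their aim was to carry the distributed classification of \lcls over to parallel computing.

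A classification also needs lower bounds. The ones they could appeal to come from the lifting theorems of~\cite{GKU,CDP}. These assume the $1$ vs.\ $2$ cycle conjecture, they stop at $\Omega(\log\log n)$, and they apply only to \emph{component-stable} algorithms, in which the output of a node ignores the other components. The last restriction matters, since the deterministic $O(\log\log\log n)$-round algorithms of~\cite{source} beat the lifted deterministic bound by giving up stability. We prove a lifting theorem that has none of these three limitations, at the price of smaller machines.

\begin{framed}
\noindent On polynomially many machines with $s$ bits of memory and concurrent access, $d$ parallel rounds are worth only $2^{O(d)}$ rounds of locality, for all $d$ up to order $\log n/\log(s\log n)$. This needs no conjecture and no stability assumption.
\end{framed}

\subparagraph{Why small machines?}
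For local memory $n^\delta$, a superconstant lower bound for any problem in $\mathsf P$ would separate $\mathsf{NC}^1$ from $\mathsf P$~\cite{RVW}. For smaller memory $s$, the polynomial method of~\cite{RVW} gives bounds of order $\log_s n$, but it rests on the fact that even an OR of $n$ bits is then slow. Parallel algorithms routinely use broadcast, OR and minimum as constant-time operations, and these are what lets an algorithm test random seeds globally and so become unstable. Our model grants all of them.

\subparagraph{The model.}
An \emph{$s$-circuit}, for $s\ge2$, consists of OR gates of unbounded fan-in and of \emph{table gates}, which compute arbitrary Boolean functions of at most $s$ inputs. We allow any fixed polynomial number of gates, and we call the depth the \emph{parallel time}. The case $s=2$ is the non-uniform \pram with polynomially many processors. Larger $s$ captures \mpc with local memory $s^{\Theta(1)}$, extended by concurrent reads and writes (Lemma~\ref{lem:sim}). Throughout, we write
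\[
B=\frac{\log n}{\log (s\log n)}.
\]

\subsection{The Distributed Complexity Landscape}

Let $g(n)$ be the randomized \local complexity of an \lcl on forests. A long line of work, including~\cite{NS,CKP,CP,CHLPU,Chang,GRB}, leaves the following possibilities, which we name as in~\cite{source}.
\begin{itemize}\setlength{\itemsep}{0pt}
\item \textbf{Tiny regime}: $O(1)$ and $\Theta(\log^*n)$, for instance maximal matching.
\item \textbf{Low regime}: $\Theta(\log\log n)$, for instance sinkless orientation~\cite{BFH,GS}.
\item \textbf{Mid regime}: $\Theta(\log n)$, for instance $3$-coloring when the degree bound is large~\cite{Linial}.
\item \textbf{High regime}: $\Theta(n^{1/k})$ for an integer $k\ge1$, for instance $2$-coloring.
\end{itemize}
On general bounded-degree graphs, every \lcl with $g(n)=o(\log n)$ reduces to the Lov\'asz Local Lemma~\cite{CP}. By the \emph{Lov\'asz Local Lemma regime} we mean the \lcls whose complexity is $\Omega(\log\log n)$ and $o(\log n)$.

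\subsection{Our Contributions}

Call a problem \emph{componentwise} if a valid solution restricts to a valid solution on any union of connected components. Call a graph class \emph{normal} if it is closed under induced subgraphs and disjoint unions. In a \emph{local rule} of radius $t$, every node draws a private random name and computes its output from its radius-$t$ neighborhood. Our main result is the following.

\begin{theorem}[Lifting]\label{thm:lift}
For every integer $c\ge1$ there are constants $\eps>0$ and $C>1$ such that the following holds for all large $n$. Let $\Pi$ be a componentwise problem on a normal class $\fG$. Suppose that a randomized $s$-circuit of size at most $n^c$ and depth $d$, where $1\le d\le\eps B$, solves $\Pi$ on every $n$-node graph in $\fG$ with probability at least $1-p$. Then for every $G\in\fG$ with at most $n^\eps$ nodes, some local rule of radius $C^d$ solves $\Pi$ on $G$ with probability at least $1-p-n^{-\eps}$.
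\end{theorem}

The theorem needs neither bounded degree nor local checkability. The rule may depend on $G$, but the nodes do not know where in $G$ they are. So the theorem lifts every randomized lower bound that is witnessed by a single graph, such as a regular tree or a disjoint union of polynomially many small graphs. We show that in three of the four regimes \emph{every} \lcl has such a witness.

\begin{theorem}[Forests]\label{thm:forests}
Let $2\le s\le n^{O(1/\log\log n)}$, and let $\Pi$ be an \lcl on forests with randomized \local complexity $g(n)$. The parallel time of $\Pi$ is as follows.
\begin{center}
\begin{tabular}{ll}
$g(n)$ & parallel time\\\hline
$O(1)$ & $O(1)$\\
$\Theta(\log^*n)$ & $\Theta(\log\log^*n)$\\
$\Theta(\log\log n)$ & $\Theta(\log\log\log n)$\\
$\Theta(\log n)$ & $\Omega(\log\log\log n)$, and $\Omega(\log\log n)$ if $\Pi$ is homogeneous\\
$\Theta(n^{1/k})$ & $\Omega(B)$
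\end{tabular}
\end{center}
Here $\Pi$ is \emph{homogeneous} if it has no inputs and every sub-multiset of an allowed configuration of maximum degree is allowed.
\end{theorem}

In particular, sinkless orientation on forests has \pram time $\Theta(\log\log\log n)$. For $\Delta$-regular graphs this problem is an instance of the Lov\'asz Local Lemma with $p=2^{-\Delta}$, so the constructive lemma has no constant-time parallel algorithm under any polynomial criterion, even for constant degree. The entire regime has the same complexity on general graphs.

\begin{theorem}[Lov\'asz Local Lemma regime]\label{thm:lll}
Let $\Pi$ be an \lcl on bounded-degree graphs whose randomized \local complexity is $\Omega(\log\log n)$ and $o(\log n)$. Its parallel time is $\Omega(\log\log\log n)$ for all $s\le n^{O(1/\log\log\log n)}$, and it is $O(\log\log\log n)$ for all $s\ge\log^5n$.
\end{theorem}

So below logarithmic locality, the running times that~\cite{source} achieves on forests are reached by a plain \pram, and no machines of nearly polynomial size improve on them. At logarithmic locality, large machines become necessary.

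\begin{theorem}[Memory in the mid regime]\label{thm:memory}
There is an \lcl on forests with deterministic and randomized \local complexity $\Theta(\log n)$ and parallel time $\Omega(B)$. Hence time $O(\log\log n)$ for the whole mid regime requires $s=n^{\Omega(1/\log\log n)}$.
\end{theorem}

\subparagraph{Additional observations.}
The lower bounds hold for randomized non-uniform algorithms with success probability $1/2$, and their constants depend on the polynomial that bounds the size. The upper bounds use precomputed tables and polynomially many processors, so they do not replace the linear-memory algorithms of~\cite{source}. Tree contraction~\cite{MR} solves every \lcl on forests in \pram time $O(\log n)$, so for the \pram the last line of Theorem~\ref{thm:forests} is tight up to a factor $\log\log n$.

\subparagraph{Open questions.}
Our results fall short of a full classification in two places. First, for $s=n^\delta$ we have $B=O(1)$, which is the barrier mentioned above. Second, we prove $\Omega(\log\log n)$ in the mid regime only for homogeneous problems. For the others, we do not know whether a rule that depends on the graph can be much faster than a universal one. This is closely related to asking whether shared randomness helps on trees.

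\subsection{Challenges \& Key Techniques}

\subparagraph{Stability for free.}
A circuit may hash its entire input, and it may look up nodes by arbitrary functions of their names. We therefore hide $G$ among many randomly named copies of its own fragments. By the switching lemma, one more fragment is then unlikely to change any fixed gate. This property takes the place of component-stability.

\subparagraph{From stability to locality.}
Stability says that a gate ignores distant \emph{components}. We need it to ignore distant parts of the \emph{same} component. We cut $G$ into breadth-first layers and prove by induction that every gate is certified by few intervals of layers, whose total length grows by a constant factor per level of the circuit. All levels share one background and one set of names, so no error accumulates.

\subparagraph{Unbounded fan-in.}
Suppose that an OR gate has no short certificate. Then we can grow a region of layers and find, again and again, a child of the gate that reacts to a fragment far from the region. Each such reaction is polynomially unlikely. But naming the child costs a polynomial factor in the union bound, which cancels the gain. Instead we isolate the child in a random subset of the children that are still undecided. This set shrinks as the region grows, so the costs telescope and we pay the polynomial factor only once (Lemma~\ref{lem:local}).

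\subsection{Further Related Work}

Fich and Ramachandran~\cite{FR} related parallel and distributed lower bounds for coloring cycles, and G\"o\"os et al.~\cite{GHLMS} simulated parallel decision trees in the \local model. Padding the input with a known graph and renaming it at random is taken from~\cite{GHLMS}. Decision trees cannot compute an unbounded OR, so that result does not cover the \pram. Goldberg, Plotkin and Shannon~\cite{GPS} proved \pram lower bounds for $2$-coloring lists and for maximal independent set in general graphs, and Beame and H\aa stad~\cite{BH} proved the optimal bound for parity. Reductions from parity give nothing below logarithmic locality. Anderson et al.~\cite{AMSS} derived polylogarithmic locality for isomorphism-invariant queries from circuit lower bounds; a search problem has no such invariance.

Technically, the closest work concerns deciding whether two nodes are within distance $k$. Polynomial-size circuits need depth $\Omega(\log\log k)$ for $k\le\log n$~\cite{BIP}, depth $\Omega(\log k)$ for $k\le\log\log n$~\cite{Ros14}, and depth $\Omega(\log k/\log\log k)$ for all $k\le n$~\cite{COST}. Lemmas~\ref{lem:fresh} and~\ref{lem:chain} adapt Rossman's pathset framework~\cite{Ros14,Ros24}, in which every new component that a function depends on costs a polynomial factor. Testing an unbounded gate through random sub-ORs is inspired by~\cite{Ros24}, and the isolation step is that of Valiant and Vazirani~\cite{VV}. The induction on certificates, its telescoping analysis, and the extraction of a local rule for arbitrary search problems are, to our knowledge, new.

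Section~\ref{sec:high} adapts the pumping argument of Chang and Pettie~\cite{CP}. That argument has been carried to other models in~\cite{Dhar,dAL}. Our upper bounds combine the normal forms used in~\cite{source} with table lookup, in the manner of Han's algorithm for linked lists~\cite{Han}.

\subsection{Outline}

Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:lift} proves Theorem~\ref{thm:lift}. Sections~\ref{sec:tiny} to~\ref{sec:low} treat the tiny, high, mid and low regimes, and together prove Theorems~\ref{thm:forests} to~\ref{thm:memory}.

\section{Definitions and Notation}\label{sec:prelim}

Logarithms are binary, and $[n]=\{1,\dots,n\}$. Graphs are finite and simple.

\subsection{Problems and Local Rules}

Every half-edge of a graph carries an input label from a fixed finite set $\sinn$, and subgraphs inherit these labels. A problem specifies, invariantly under isomorphism, which labelings of the half-edges by a fixed finite set $\sout$ are valid.

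We take \lcls in node-edge-checkable form, as in~\cite{source}. Degrees are at most a constant $\Delta\ge2$. Each node has a constraint on the inputs and outputs of its half-edges, and each edge has a constraint on its two outputs. A labeling is valid if it meets all constraints, so \lcls are componentwise. We assume that a valid labeling exists on every graph of the class under consideration. The randomized complexity $g(n)$ is the least number of rounds of a private-coin \local algorithm that succeeds with probability $1-1/n$ on all graphs of the class with at most $n$ nodes.

\begin{definition}[Local rule]
In a local rule of radius $t\ge1$, the nodes draw independent uniform \emph{names} from a finite set. The output on a half-edge of $v$ is a fixed function of the subgraph induced by the radius-$t$ ball around $v$, with its names, its input labels and this half-edge marked.
\end{definition}

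A local rule is defined on all graphs. It is a $(t+1)$-round randomized \local algorithm, up to an arbitrarily small error for drawing identifiers.

\subsection{Circuits}

A circuit for graphs on the node set $[n]$ has an input $x_{u,v,a}$ for all $u,v\in[n]$ and $a\in\sinn$. It equals $1$ if the edge $\{u,v\}$ is present and its half at $u$ has input $a$. An output gate $y_{u,v,b}$ indicates in the same way that this half-edge gets the label $b$. The size counts all gates, including inputs and constants. A randomized circuit is a distribution over circuits that obey the same size and depth bounds. An \lcl has \emph{parallel time} $O(d(n))$ if randomized $s$-circuits of polynomial size and that depth solve it with probability $1/2$. For bounded degree, this input format and adjacency lists can be converted into each other in constant depth.

\begin{lemma}\label{lem:sim}
A step of a \pram with polynomially many processors and $O(\log n)$-bit words is simulated by a $2$-circuit of constant depth and polynomial size. A round of \mpc with polynomially many machines and $s$ bits of local memory, $\log n\le s\le n$, is simulated by an $s^{O(1)}$-circuit of constant depth and polynomial size.
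\end{lemma}
\begin{proof}
The first statement, and its non-uniform converse, are due to Stockmeyer and Vishkin~\cite{SV}. For the second, table gates compute what each machine sends to each other machine. A machine hears from at most $s$ senders. The product of the differences of their indices has $O(s^2\log n)$ prime factors, so some prime $q\le s^4$ separates the indices modulo $q$. In constant depth we find the least such $q$ and deposit the messages in an array of $q$ cells. Table gates read this array and compute the next state.
\end{proof}

\begin{observation}\label{obs:amp}
For an \lcl, the failure probability can be reduced from $1/2$ to $2^{-n}$, at the cost of constant additional depth and polynomial size.
\end{observation}
\begin{proof}
Run $n$ independent copies, check all their constraints, and output the first valid result.
\end{proof}

We use H\aa stad's switching lemma in the following form, due to Rossman~\cite{Ros19}; see also~\cite{HMS}. A \emph{$q$-restriction} leaves each variable free with probability $q$ and otherwise fixes it to a uniform bit, independently. We write $\DT$ for decision tree depth.

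\begin{lemma}[\cite{Ros19,HMS}]\label{lem:switch}
There is an absolute constant $C_0$ with the following property. If $F$ is computed by an AND/OR/NOT circuit of size $S\ge2$ and depth $D\ge1$, and $\lambda=(C_0\log S)^D$, then a $q$-restriction $\rho$ satisfies $\Pr[\DT(F|_\rho)\ge t]\le(q\lambda)^t$ for every integer $t\ge0$.
\end{lemma}

\section{The Lifting Theorem}\label{sec:lift}

This section proves Theorem~\ref{thm:lift}. We set
\[
m=64(c+1),\quad \eps=\frac1{100m^2},\quad N=\lfloor n^\eps\rfloor,\quad w=\lceil n^{1/4}\rceil,\quad \eta=n^{-1/16},\quad L_j=2(5m^2)^j .
\]
The assumption $1\le d\le\eps B$ implies $s\le n^\eps$ and $L_d=n^{o(1)}$. Fix a nonempty $G\in\fG$ with at most $N$ nodes. Until Section~\ref{ss:rule}, fix also a deterministic $s$-circuit of size at most $n^c$ and depth at most $d$; we do not yet use its correctness. A \emph{probe} is a gate of this circuit, or the OR of a subset of the children of a gate.

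\subsection{Planting a Graph in a Random Background}

Let $v$ be a node of $G$ and let $\Lambda=\{0,\dots,N\}$. For $j<N$, \emph{layer} $j$ consists of the nodes at distance $j$ from $v$. Layer $N$ consists of the nodes in other components. For $Y\subseteq\Lambda$, let $G_v[Y]$ be the subgraph induced by the layers in $Y$. The \emph{runs} of $Y$ are its maximal intervals, and $\runs(Y)$ is their number. No edge skips a layer, so $G_v[Y]$ is the disjoint union of the graphs $G_v[J]$ over the runs $J$ of $Y$. A \emph{shape} is a pair $(v,J)$ with $J$ an interval, and it stands for the graph $G_v[J]$. There are at most $(N+1)^3$ shapes.

A \emph{naming} of a graph $H$ is a map $\varphi\colon V(H)\to[n]$, not necessarily injective. Let $\code{H,\varphi}$ be the input string that has $x_{\varphi(u),\varphi(u'),a}=1$ for every half-edge $(u,\{u,u'\})$ of $H$ with input $a$, and is zero elsewhere. We combine strings by bitwise OR. A \emph{piece} of a given shape is the string of that shape under a uniformly random naming.

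The \emph{background} has $w$ \emph{slots} for every shape. Each slot holds an independent piece of its shape and an independent fair \emph{presence bit}. Let $\Gamma$ be the OR of the pieces that are present. Independently, let $\varphi$ be a uniformly random naming of $G$. For a probe $f$ and $Y\subseteq\Lambda$, we write
\[
f(Y)=f\bigl(\Gamma\vee\code{G_v[Y],\varphi}\bigr).
\]
The node $v$ will always be clear from the context.

\subsection{Fresh Pieces Rarely Matter}

\begin{lemma}\label{lem:fresh}
Let $f$ be a probe, let $z$ be a fixed string, and let $H_1,\dots,H_u$ be independent pieces of prescribed shapes, independent of $\Gamma$, where $1\le u\le2m^2$. With probability at least $1-\eta^{2u}$, the function
\[
T\mapsto f\Bigl(z\vee\Gamma\vee\bigvee_{i\in T}H_i\Bigr),\qquad T\subseteq[u],
\]
does not depend on all $u$ coordinates.
\end{lemma}
\begin{proof}
Add $H_1,\dots,H_u$ to the background as $u$ extra slots, and fix the pieces in all slots. Then $f$ becomes a function $F$ of the presence bits. Every input of $f$ is a constant or an OR of presence bits, and every table gate has a DNF. So $F$ has an AND/OR/NOT circuit of depth $3d+1$ and size $2^s\poly(n)$, and Lemma~\ref{lem:switch} applies with $\lambda\le(s\log n)^{8d}\le n^{8\eps}$.

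Given all presence bits, call a set $T$ of slots \emph{full} if $F$ depends on every bit in $T$ once the bits outside $T$ are fixed. Let $M$ be the expected number of full sets of size $u$, over uniform presence bits. Independently declare each slot free with probability $q=1/(2^{u+1}\lambda)$. Fixing the other bits gives a $q$-restriction $\rho$. If a full set consists of free slots, then $F|_\rho$ depends on each of its bits. A decision tree of depth $t$ depends on at most $2^t$ variables. Hence
\[
q^uM\le\E\bigl[2^{u\DT(F|_\rho)}\bigr]\le\sum_{t\ge0}(2^uq\lambda)^t=2 .
\]

Now let the pieces be random again. We must bound the probability that the set of extra slots is full. Slots of the same shape are exchangeable, and at least $(w/u)^u$ sets of slots have the same multiset of shapes as the extra ones. So the probability is at most $2(u2^{u+1}\lambda/w)^u$, which is at most $n^{-u/8}=\eta^{2u}$ for large $n$.
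\end{proof}

\begin{definition}[Steps and chains]
A \emph{step} is a pair $X\subset X'\subseteq\Lambda$ of sets with at most $2m$ runs each, such that $X'\setminus X$ is a nonempty union of runs of $X'$. These are its \emph{new runs}. A probe $f$ \emph{detects} the step if $f(X'\setminus J)\ne f(X')$ for every new run $J$.

A \emph{chain} is a sequence of steps $(X_1,X_1'),\dots,(X_r,X_r')$ with $r\le m$ and $X_a'\subseteq X_{a+1}$ for all $a<r$, having at least $m$ new runs in total. Probes $f_1,\dots,f_m$ \emph{detect} the chain if $f_a$ detects the $a$-th step for all $a\le r$.
\end{definition}

\begin{lemma}\label{lem:chain}
For a fixed node $v$ and fixed probes $f_1,\dots,f_m$, the probability that they detect some chain is at most $n^{0.1}\eta^m$.
\end{lemma}
\begin{proof}
Fix a chain, and let its $a$-th step have $b_a$ new runs. Let $\mathcal F_a$ consist of $\Gamma$ and the names in the layers $X_a$. Let $q_a$ be the probability, given $\mathcal F_a$, that $f_a$ detects the $a$-th step. Given $\mathcal F_a$, the new runs contribute $b_a$ independent pieces.

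Draw $m$ independent copies of this tuple of pieces. Given $\mathcal F_a$, detection occurs for all copies with probability $q_a^m$. In that case $f_a$ depends on all $b_am$ pieces in the sense of Lemma~\ref{lem:fresh}, with $z=\code{G_v[X_a],\varphi}$. As $z$ is independent of $\Gamma$, we get $\E[q_a^m]\le\eta^{2b_am}$. By Markov's inequality,
\[
\Pr[q_a>\eta^{b_a}]\le\eta^{b_am}\le\eta^m .
\]
The sets in a chain are nested, so $\mathcal F_a$ determines $q_1,\dots,q_a$ and the detection of all earlier steps. Therefore, the probability that all steps are detected and $q_a\le\eta^{b_a}$ for all $a$ is at most $\prod_a\eta^{b_a}\le\eta^m$. So the chain is detected with probability at most $(m+1)\eta^m$.

At most $(N+2)^{4m}$ sets have at most $2m$ runs. Hence there are at most $m(N+2)^{8m^2}=n^{0.08+o(1)}$ chains, and the union bound concludes.
\end{proof}

\subsection{Every Gate Is Local}

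For $R\subseteq Y\subseteq\Lambda$, write $[R,Y]=\{Z:R\subseteq Z\subseteq Y\}$. The following notions refer to given $v$, $\Gamma$ and $\varphi$.

\begin{definition}[Cores]
A \emph{core} of a gate $h$ at $Y$ is a set $K\subseteq Y$ such that $h$ is constant on $[K,Y]$. The gate is \emph{$L$-local} if at every $Y\subseteq\Lambda$ it has a core $K$ with $|K|\le L$ and $\runs(K)<m$.
\end{definition}

Given $L$ and $R\subseteq Y$, let $R^+$ be obtained by extending every run of $R$ by $2L$ layers in both directions, stopping at the ends of the run of $Y$ that contains it. Then $\runs(R^+)\le\runs(R)$ and $|R^+|\le|R|+4L\runs(R)$. The next lemma is deterministic. It says that a local gate that is not decided by $R^+$ reacts to layers that are detached from $R$.

\begin{lemma}\label{lem:flip}
Let $h$ be $L$-local, let $R\subseteq Y$ with $\runs(R)<m$, and suppose that $h$ is not constant on $[R^+,Y]$. Then $h$ detects a step $(X,X')$ with
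\[
R\subseteq X\subseteq R^+,\qquad X'\subseteq Y,\qquad |X'\setminus X|\le L .
\]
\end{lemma}
\begin{proof}
Choose $Z\in[R^+,Y]$ with $h(Z)\ne h(Y)$. Let $K$ and $K'$ be cores of $h$ at $Y$ and at $Z$, as provided by $L$-locality. Let $X$ be the union of those runs of $R\cup K\cup K'$ that meet $R$. Then $\runs(X)\le\runs(R)$. Every element of $X\setminus R$ is joined to $R$ by an interval of elements of $K\cup K'$, which has length at most $2L$ and lies in $Y$. Thus $R\subseteq X\subseteq R^+\subseteq Z$.

It follows that $h(X\cup K)=h(Y)$ and $h(X\cup K')=h(Z)$. These values differ, so one of them differs from $h(X)$. Let $K^*\in\{K,K'\}$ be the corresponding core. By the choice of $X$, every run of $K^*$ is either contained in $X$, or disjoint from $X$ and not adjacent to it. Among the runs of the second kind, choose an inclusion-minimal family whose union $X'$ with $X$ satisfies $h(X')\ne h(X)$. Each member $J$ of the family is a run of $X'$, and minimality gives $h(X'\setminus J)=h(X)\ne h(X')$. Finally, $X'\setminus X\subseteq K^*$ and $\runs(X')<2m$.
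\end{proof}

\begin{lemma}\label{lem:local}
With probability at least $1-1/n$, for every node $v$ and every $j\le d$, every gate of depth $j$ is $L_j$-local.
\end{lemma}
\begin{proof}
An input gate is a monotone function of $Y$. If it is $0$ at $Y$, or $1$ because of $\Gamma$, the empty set is a core. Otherwise it is $1$ because of an edge of $G$, and the one or two layers of this edge form a core. So gates of depth $0$ are always $L_0$-local.

Fix $v$ and a gate $e$ of depth $j\ge1$, and put $L=L_{j-1}$. Call $e$ \emph{critical} if all its children are $L$-local but $e$ is not $L_j$-local. We show that
\begin{equation}\label{eq:critical}
\Pr[e\text{ is critical}]\le n^{-c-1.9}.
\end{equation}
If the lemma's conclusion fails, then a violating gate of least depth is critical. So a union bound over $v$ and $e$ completes the proof.

\medskip\noindent\emph{Random probes.}
We define a distribution on probes that depends only on $e$. If $e$ is a table gate, take a uniformly random child. If $e$ is an OR gate, choose $i$ uniformly from $\{1,\dots,\lfloor c\log n\rfloor+1\}$, put each child into a set $I$ independently with probability $2^{-i}$, and take the OR of $I$. Let $f_1,\dots,f_m$ be independent samples, independent of $\Gamma$ and $\varphi$, and put $\kappa=n^{1/32}$. We claim:
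\begin{quote}
for every outcome of $\Gamma$ and $\varphi$ that makes $e$ critical, the probes $f_1,\dots,f_m$ detect some chain with probability at least $\kappa^{-m}n^{-c}$.
\end{quote}
By Lemma~\ref{lem:chain}, the claim gives $\Pr[e\text{ is critical}]\le n^{c+0.1}(\kappa\eta)^m$. Since $(\kappa\eta)^m=n^{-2c-2}$, this is~\eqref{eq:critical}.

\medskip\noindent\emph{Undecided children.}
Fix such an outcome, and a set $Y$ at which $e$ has no core with at most $L_j$ layers and fewer than $m$ runs. If $e$ is an OR gate, then all its children are $0$ at $Y$, since a core of a child with value $1$ would be a core of $e$. For $R\subseteq Y$, let $U(R)$ be the set of children of $e$ that are not constant on $[R,Y]$. This set shrinks as $R$ grows. If $U(R)$ is empty, then $R$ is a core of $e$. Hence
\begin{equation}\label{eq:nonempty}
U(R)\neq\emptyset\quad\text{whenever } |R|\le5m^2L\text{ and }\runs(R)<m .
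\end{equation}

Let $h\in U(R)$. A random probe \emph{isolates} $h$ at $R$ if it is $h$ itself (for a table gate), or if $I\cap U(R)=\{h\}$ (for an OR gate). For different $h$ these events are disjoint. An isolating probe agrees with $h$ on $[R,Y]$, because the children of an OR gate that lie outside $U(R)$ vanish there. Moreover,
\begin{equation}\label{eq:isolate}
\Pr[\text{the probe isolates }h\text{ at }R]\ge\frac1{\kappa\,|U(R)|}.
\end{equation}
For a table gate this holds since $s\le\kappa$. For an OR gate, let $u=|U(R)|$ and consider $i=\lfloor\log u\rfloor+1$. Given this $i$, isolation has probability $2^{-i}(1-2^{-i})^{u-1}\ge1/(6u)$, and $6(c\log n+1)\le\kappa$.

\medskip\noindent\emph{Building a chain.}
Start with $R_1=\emptyset$. In stage $a$, stop with failure unless $f_a$ isolates at $R_a$ some child $h\in U(R_a^+)$. If it does, Lemma~\ref{lem:flip} gives a step $(X_a,X_a')$ that $h$ detects. All sets involved lie in $[R_a,Y]$, so $f_a$ detects it too. Put $R_{a+1}=R_a^+\cup X_a'$. Stop with success as soon as the steps have at least $m$ new runs in total. This takes at most $m$ stages, and $X_a'\subseteq R_{a+1}\subseteq X_{a+1}$. So on success the probes detect a chain.

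In any stage that is reached, $\runs(R_a)$ is at most the number of new runs found so far, which is less than $m$. Each stage adds at most $(4m+1)L$ layers, so $|R_a^+|\le5m^2L$. By~\eqref{eq:nonempty}, the sets $U(R_a)\supseteq U(R_a^+)$ are nonempty.

We show by induction on $\ell\ge1$ that if the current set is $R$ and $\ell$ new runs are still missing, then the process succeeds with probability at least $\kappa^{-\ell}/|U(R)|$. Suppose that the next probe isolates a child in $U(R^+)$. Then either the process succeeds, or it continues with at most $\ell-1$ runs missing and with a set that contains $R^+$. In both cases the conditional probability of success is at least $\kappa^{-(\ell-1)}/|U(R^+)|$. By~\eqref{eq:isolate}, the probability of success is at least
\[
\frac{|U(R^+)|}{\kappa\,|U(R)|}\cdot\frac{\kappa^{-(\ell-1)}}{|U(R^+)|}=\frac{\kappa^{-\ell}}{|U(R)|}.
\]
Taking $\ell=m$ and using $|U(\emptyset)|\le n^c$ proves the claim.
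\end{proof}

\subsection{The Local Rule}\label{ss:rule}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Let $t=2L_d+1$ and $C=30m^2$, so that $t\le C^d$ and $t<N$. Sample the circuit and $\Gamma$. The rule uses names from $[n]$. To label its half-edge towards $u$, node $v$ evaluates the gates $y_{\varphi(v),\varphi(u),b}$ on the string
\[
\Gamma\vee\code{G_v[\{0,\dots,t\}],\varphi},
\]
and outputs the unique $b$ for which the gate is $1$ (a default label if there is no unique one). This uses only the named radius-$t$ ball around $v$. We compare the result with the output of the circuit on $\Gamma\vee\code{G,\varphi}$.

Assume the conclusion of Lemma~\ref{lem:local}, and suppose that a gate $h=y_{\varphi(v),\varphi(u),b}$ takes different values on the two strings. Take $L=L_d$, $Y=\Lambda$ and $R=\{0,1\}$, so that $R^+=\{0,\dots,t\}$. By Lemma~\ref{lem:flip}, there is a set $X'$ with at most $2m$ runs, and a run $J$ of $X'$ with $\{0,1\}\subseteq X'\setminus J$, such that $h(X'\setminus J)\ne h(X')$.

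Fix $v,u,b,X'$ and $J$, and condition on the names in the layers $X'\setminus J$. This determines which gate $h$ is, and $J$ contributes one fresh piece. By Lemma~\ref{lem:fresh}, the values differ with probability at most $\eta^2=n^{-1/8}$. There are $O((N+2)^{4m+2})\le n^{0.01}$ choices of $v,u,b,X',J$. So the rule and the circuit agree on all half-edges of $G$, except with probability at most $n^{-0.1}$.

The graph $G$ and the background together have at most $n^{1/4+5\eps}$ nodes. So all their names are distinct, except with probability at most $n^{-0.4}$. In that case $\Gamma\vee\code{G,\varphi}$ encodes a disjoint union of $G$, induced subgraphs of $G$, and isolated nodes. This graph is in $\fG$, so the circuit solves $\Pi$ on it with probability at least $1-p$. Since $\Pi$ is componentwise, its output on $G$ is then valid.

The rule thus fails with probability at most $p+n^{-\eps}$, on average over the circuit and $\Gamma$. Fix a circuit and a background that do at least as well as the average.
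\end{proof}

For small radii, one graph contains every possible neighborhood, and the dependence on $G$ disappears.

\begin{corollary}\label{cor:universal}
Let $\Pi$ be an \lcl on a normal class, with randomized \local complexity $g$. If polynomial-size randomized $s$-circuits of depth $d\ge1$ solve $\Pi$, then for some constant $\gamma>0$,
\[
d=\Omega\bigl(\min\{\log g(\lfloor n^\gamma\rfloor),\ \log\log\log n,\ B\}\bigr).
\]
\end{corollary}
\begin{proof}
Apply Observation~\ref{obs:amp}, let $d'=O(d)$ be the new depth, and let $t=C^{d'}$. We may assume that $d'\le\eps B$ and $\Delta^{t+2}\le\sqrt{\log n}$, as otherwise the bound holds. Let $G$ be the disjoint union of all graphs of the class with at most $\sqrt{\log n}$ nodes, with all input labelings. It has $n^{o(1)}$ nodes. Theorem~\ref{thm:lift} gives a rule of radius $t$ that fails on $G$ with probability at most $2n^{-\eps}$.

Run this rule on any graph of the class. Whether the constraint of a node $v$, or of an edge at $v$, is met depends only on the named ball of radius $t+1$ around $v$. This ball occurs in $G$ as a union of components. So every constraint is violated with probability at most $2n^{-\eps}$. A union bound gives $g(\lfloor n^{\eps/3}\rfloor)\le t+1$.
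\end{proof}

Corollary~\ref{cor:universal} gives the lower bound of Theorem~\ref{thm:lll}. It also gives the bounds $\Omega(\log\log^*n)$ and $\Omega(\log\log\log n)$ of Theorem~\ref{thm:forests}, since there $B=\Omega(\log\log n)$.

\section{The Tiny Regime}\label{sec:tiny}

We now supply the matching upper bound. It holds on all bounded-degree graphs, with $s=2$.

\begin{lemma}\label{lem:tiny}
An \lcl with $g(n)=O(1)$ has parallel time $O(1)$. An \lcl with $g(n)=O(\log^*n)$ has parallel time $O(\log\log^*n)$.
\end{lemma}
\begin{proof}
We use two primitives. First, any function of $O(\log n)$ bits has a DNF of polynomial size. So a constant number of \local rounds on $O(\log n)$-bit states takes constant depth. Second, number the ports of each node by the order of its neighbors. Following a word $\pi\pi'$ of ports leads from $v$ to $u$ exactly if, for some $u'$, the word $\pi$ leads from $v$ to $u'$ and $\pi'$ leads from $u'$ to $u$. So for $T=O(\log n)$, the endpoints of all port words of length at most $T$ can be computed in depth $O(\log T)$ and polynomial size.

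If $g(n)=O(1)$, there is a deterministic constant-round algorithm~\cite{NS,CP}, and the first primitive applies. If $g(n)=O(\log^*n)$, it suffices to compute a distance-$k$ coloring with $O(1)$ colors, for a constant $k$, and then to run a constant-round algorithm~\cite{CKP}. One round of Linial's color reduction~\cite{Linial} on the $k$-th power of the graph gives $O(\log n)$ colors. The remaining $T=O(\log^*n)$ rounds use only these colors and the ports. The view of a node then has $\Delta^{O(T)}\log\log n=o(\log n)$ bits. We gather it with the second primitive and apply the first.
\end{proof}

\section{The High Regime}\label{sec:high}

This section proves the last line of Theorem~\ref{thm:forests}.

\begin{theorem}\label{thm:high}
An \lcl on forests has deterministic \local complexity $O(\log n)$, or it has parallel time $\Omega(B)$.
\end{theorem}

The gap theorem of Chang and Pettie~\cite{CP} assumes an algorithm that is correct on all trees. We check that their argument needs only one forest of polynomial size, chosen before the algorithm.

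A \emph{stub} is a half-edge without a partner, and gluing two stubs creates an edge. A stub is \emph{served} by a set $A\subseteq\sout$ if we add the constraint that its label forms an allowed edge with some label in $A$.

\begin{definition}[Certificate]
A \emph{certificate} for $\Pi$ consists of a family $\fA$ of subsets of $\sout$ and an integer $\ell$, such that the following hold for all degrees and input labels.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(C1)] A node whose stubs are all served by sets from $\fA$ has a valid labeling.
\item[(C2)] If all stubs of a node but one are so served, then the set of labels that valid labelings put on the remaining stub belongs to $\fA$.
\item[(C3)] Consider a path of $\ell$ to $2\ell$ nodes with one free stub at each end, all of whose other stubs are so served. Then there are $A,A'\in\fA$ such that every pair in $A\times A'$ is put on the free stubs by some valid labeling.
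\end{enumerate}
\end{definition}

\begin{lemma}[\cite{CP}]\label{lem:cert}
If $\Pi$ has a certificate, then it can be solved on forests with at most $z$ nodes in $O(\log z)$ deterministic rounds. In place of identifiers, the algorithm needs only ports and a distance-$k$ coloring with $O(1)$ colors, for a constant $k$.
\end{lemma}
\begin{proof}
The rake-and-compress procedure of~\cite{CP}, restated in~\cite[Section~5.1]{source}, splits the nodes into $O(\log z)$ levels in $O(\log z)$ rounds. Each component of a level is a single node with at most one higher neighbor, or a path of $\ell$ to $2\ell$ nodes with one higher neighbor at each end and no others. Identifiers are used only to order two adjacent leaves and to cut paths into pieces of bounded length, and the coloring suffices for both.

Going up the levels, each component sends sets from $\fA$ to its higher neighbors, using (C2) or (C3). Going down, a node without a higher neighbor labels itself by (C1). Every other component completes the labels that its higher neighbors chose from its sets.
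\end{proof}

\begin{lemma}\label{lem:pump}
For every \lcl $\Pi$ on forests there is a constant $K$, and for every $t\ge2$ a forest $G_t$ with at most $t^K$ nodes, with the following property. If a local rule of radius $t$ solves $\Pi$ on $G_t$ with failure probability below $t^{-2K}$, then $\Pi$ has a certificate.
\end{lemma}
\begin{proof}
Let $\mu=2^{|\sout|^2}$, $\ell=2\mu+2$ and $i=4t+2$. A \emph{branch} is a tree with one stub. A \emph{segment} is a path with a free stub at each end and with branches glued to all its other stubs. We read a segment as a word whose letters are its nodes, together with their inputs and branches.

\medskip\noindent\emph{The forest.}
Split a segment of $\ell$ to $2\ell$ nodes at its middle edge into halves of more than $\mu$ nodes. A \emph{stretching} of the segment writes each half as $xyz$ with $x,y$ nonempty, replaces it by $xy^iz$, and marks the middle edge.

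Let $\fB_0=\emptyset$. Let $\fB_{j+1}$ consist of $\fB_j$ and the following branches, with all possible input labels:
\begin{itemize}\setlength{\itemsep}{0pt}
\item a node with branches from $\fB_j$ glued to all its stubs but one;
\item any stretching of a segment built from branches in $\fB_j$, with a leaf glued to either one of its two free stubs.
\end{itemize}
Put $J=2^{|\sout|}+1$. Let $G_t$ be the disjoint union of all trees that consist of a node with branches from $\fB_J$ glued to all its stubs. The size of $\fB_J$ is bounded independently of $t$, and its members have $O(t^J)$ nodes. So we can choose $K$ with $|V(G_t)|\le t^K$ and $2|\sout|^2\le t^K$ for all $t\ge2$.

\medskip\noindent\emph{Pins.}
By induction on $j$, every marked edge of a branch is at distance at least $i$ from the node with the stub. Hence any two marked edges in a tree of $G_t$ are at distance at least $i$. Now consider the given rule. Its output on a marked edge depends only on the names in the \emph{zone} of that edge, the nodes within distance $t$ of its ends. The zone lies inside the stretched segment, whatever is glued to the free stubs. \emph{Pin} every marked edge to its most likely pair of outputs, breaking ties by a fixed order.

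Every tree of $G_t$ has a valid labeling that respects its pins. Indeed, the zones are disjoint, so we can independently condition the names in each zone on producing the pin. Each of these events has probability at least $|\sout|^{-2}$. The names that determine one constraint meet at most one zone, because $i>4t+1$. So each constraint is violated with conditional probability below $|\sout|^2t^{-2K}$, and there are at most $2t^K$ constraints.

\medskip\noindent\emph{The certificate.}
For a branch $Q$, let $A(Q)$ be the set of labels that valid labelings respecting the pins put on its stub. For $Q\in\fB_J$ this set is nonempty, since gluing a leaf to $Q$ gives a tree of $G_t$. The families $\fA_j=\{A(Q):Q\in\fB_j\}$ increase with $j$, so $\fA_j=\fA_{j+1}$ for some $j<J$. Let $\fA$ be this family. A stub served by a set from $\fA$ behaves like a stub with a pinned branch from $\fB_j$ glued to it. So (C1) follows from the previous paragraph, and (C2) from $\fA_{j+1}=\fA$.

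For (C3), turn the given path into a segment in this way. The \emph{relation} of a segment is the set of pairs that valid labelings respecting the pins put on its two free stubs. There are at most $\mu$ relations. So each half has two nonempty prefixes $x$ and $xy$ with the same relation, and replacing $xyz$ by $xy^iz$ preserves the relation of the half. Consider this stretching, and let $(\alpha,\beta)$ be the pin of its middle edge. Let $A$ be the set of labels related to $\alpha$ by the left half, and $A'$ the set of labels related to $\beta$ by the right half.

Gluing a leaf to the right end gives a branch $Q\in\fB_{j+1}$. As $A(Q)$ is nonempty, $(\alpha,\beta)$ is an allowed edge and $A=A(Q)\in\fA$. Symmetrically, $A'\in\fA$. The original halves have the same relations as the stretched ones. So the original path admits every pair in $A\times A'$, with $(\alpha,\beta)$ on its middle edge.
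\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Apply Observation~\ref{obs:amp}, and suppose that the resulting depth satisfies $d'\le\eps B$ for some large $n$. Then $t=C^{d'}=n^{o(1)}$, so $G_t$ has at most $n^\eps$ nodes. Theorem~\ref{thm:lift} gives a rule of radius $t$ that fails on $G_t$ with probability at most $2n^{-\eps}<t^{-2K}$. By Lemmas~\ref{lem:pump} and~\ref{lem:cert}, the deterministic complexity of $\Pi$ is $O(\log n)$.
\end{proof}

\section{The Mid Regime}\label{sec:mid}

For a homogeneous problem, a regular tree is a sufficient witness. Examples include colorings with a fixed number of colors and orientations with bounded out-degree.

\begin{lemma}
A homogeneous \lcl on forests with $g(n)=\Omega(\log n)$ has parallel time $\Omega(\min\{\log\log n,B\})$.
\end{lemma}
\begin{proof}
Apply Observation~\ref{obs:amp}, let $d'$ be the resulting depth, and let $t=C^{d'}$. We may assume that $d'\le\eps B$ and $\Delta^{t+3}\le n^\eps$. Let $G$ be the ball of radius $t+2$ in the infinite $\Delta$-regular tree. Theorem~\ref{thm:lift} gives a rule of radius $t$ that violates the constraints at the center of $G$ with probability at most $2n^{-\eps}$.

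In an arbitrary forest, let every node raise its degree to $\Delta$ by attaching virtual regular subtrees, for which it draws the names. Run the rule and discard the virtual edges. By homogeneity, each real constraint is violated with probability at most $2n^{-\eps}$. Hence $g(\lfloor n^{\eps/3}\rfloor)\le t+1$, and so $t=\Omega(\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Let $\Delta=7$. The input marks each half-edge as \emph{up}, \emph{left} or \emph{right}, and gives it a bit. We call $u$ a left child of $v$ if the edge between them is marked left at $v$ and up at $u$, and we define right children likewise. Each node outputs a bit, subject to two constraints.
\begin{itemize}\setlength{\itemsep}{0pt}
\item A node of degree $1$ outputs the input bit of its half-edge.
\item A node with three left and three right children must be able to ignore one child so that the following holds. If the other left children all output $a$ and the other right children all output $b$, then the node outputs $a\oplus b$.
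\end{itemize}
This is an \lcl. To solve it, let a node decide as soon as at most one of its children is undecided. A node that is undecided after $j$ rounds had two undecided children after $j-1$ rounds, so its tree has at least $2^j$ nodes. Thus $O(\log n)$ rounds suffice.

Now take a balanced XOR formula on $M=2^h$ bits and recursively triplicate both arguments of every gate. The resulting tree has at most $6^{h+1}$ nodes, so $M=n^{\Omega(1)}$ fits into $n$ nodes. By induction, every valid labeling puts the parity of the $M$ bits at the root. By Observation~\ref{obs:amp} and a union bound over all $2^M$ inputs, parallel time $d$ gives a deterministic $s$-circuit of depth $O(d)$ for parity. After expanding its table gates, Lemma~\ref{lem:switch} applies with $\lambda=(s\log n)^{O(d)}$. A $(1/M)$-restriction leaves parity nonconstant with probability at least $1/2$, so $\lambda\ge M/2$. Hence $d=\Omega(B)$.

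The randomized \local complexity cannot be $o(\log n)$, since Lemma~\ref{lem:low} below would then contradict this bound for $s=2$. By the classification on forests, it is $\Theta(\log n)$.
\end{proof}

\section{The Low Regime}\label{sec:low}

It remains to prove the upper bounds that match Corollary~\ref{cor:universal} in this regime. We use the shattering normal form on which~\cite[Section~6]{source} is also based.

\begin{lemma}[\cite{CP,FG,RG,BCMOS}]\label{lem:shatter}
Let $\Pi$ be an \lcl with $g(n)=o(\log n)$. There are an \lcl $\Pi''$ and a constant-round randomized reduction with the following properties. The reduction uses $O(1)$ random bits per node and a constant-distance coloring with $O(1)$ colors. With high probability, it reduces $\Pi$ to solving $\Pi''$ on disjoint connected subgraphs with $z=O(\log n)$ nodes each. These instances can be solved deterministically in $\poly\log z$ rounds. On forests, $\Pi''$ has deterministic complexity $O(\log z)$.
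\end{lemma}

\begin{lemma}\label{lem:low}
An \lcl with $g(n)=o(\log n)$ has parallel time $O(\log\log\log n)$. This holds on forests for all $s\ge2$, and on general bounded-degree graphs for all $s\ge\log^5n$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:tiny} and its first primitive, the coloring and the reduction take depth $O(\log\log^*n)$. It remains to evaluate a deterministic algorithm with $T=\poly\log\log n$ rounds on the residual subgraphs.

On general graphs, repeated squaring computes in depth $O(\log T)$ which pairs of nodes are within distance $T$ in a residual subgraph. Each node sees at most $z$ nodes, and each of these is described by $O(\log n)$ bits. As in Lemma~\ref{lem:sim}, some prime $q=O(\log^3n\log\log n)$ separates their identifiers. So in constant depth we can write the view of a node into an array of at most $\log^5n$ bits. Table gates then compute its output.

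On forests, the algorithm for $\Pi''$, run with random identifiers, satisfies the hypothesis of Lemma~\ref{lem:pump} for large $t$. So $\Pi''$ has a certificate. By Lemma~\ref{lem:cert}, it can be solved in $T=O(\log\log n)$ rounds from ports and a constant-distance coloring, which we compute by Lemma~\ref{lem:tiny}. The view of a node is now a rooted tree with at most $z$ nodes and $O(1)$ bits per node. There are only $2^{O(z)}=\poly(n)$ such views. We compute the endpoints of all port words of length at most $T$ in depth $O(\log T)$. Then each possible view is recognized by one AND, and each output is an OR over views.
\end{proof}

This completes the proofs of Theorems~\ref{thm:forests} and~\ref{thm:lll}.

\end{document}
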